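\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\noindent
{\bf\large Polynomially rare events for random walks with finite variance: ordered walks and the almost sure central limit theorem}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $X$ have mean $0$ and variance $1$. Let $\tau$ be the first time at which $k$ independent random walks with steps distributed as $X$ lose their initial order, and put $\Pi_n=\prod_{r=1}^{k-1}\E\big(1\wedge |X|/\sqrt n\big)^r$. We prove that always $\Prob(\tau>n)\le n^{o(1)}\Pi_n$, and that this bound gives the right exponent whenever $\log\Prob(|X|>t)/\log t$ has a limit. If $\E|X|^{2+\delta}<\infty$ and the tail of $|X|$ is of dominated variation, then $\Prob(\tau>n)$ is of the exact order $\Pi_n$. If the tails are balanced and regularly varying with any index $\alpha>2$, then $\Prob(\tau>n)/\Pi_n$ has a finite positive limit. This covers all the phases in which several walks escape by big jumps; the theorems of Denisov and Wachtel require $\E|X|^{k-1}<\infty$ or $k-2<\alpha<k-1$. By the same decomposition we show that the logarithmic averages in the almost sure central limit theorem, viewed as measures on $[-\infty,\infty]$, obey a large deviation principle with speed $\log n$ if and only if each tail of $X$ has a logarithmic index. The rate function is explicit and in general not convex.

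\vskip 0.3cm

\noindent {\bf Running Head}:~~Polynomially rare events

\section{Introduction}

In all that follows, $\{X,X_n;\,n\ge1\}$ are i.i.d.\ real random variables with
\[
\E X=0\quad\mbox{and}\quad \E X^2=1,
\]
and $S_n=X_1+\cdots+X_n$. Minimum and maximum are denoted by $\wedge$ and $\vee$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

An event whose probability decays like a power of $n$ can be produced by Gaussian fluctuations or by a few large steps. Eichelsbacher and L\"owe \cite{EL} characterized the cases in which the moderate deviations of $S_n$ are Gaussian. Li, Miao, and Qi \cite{LMQ} described, on logarithmic scales, what happens under a second moment alone. A special case of their theorem says that, for $\lambda\in[0,\infty]$,
\begin{equation}\label{lmq}
\lim_{n\to\infty}\frac{\log\Prob\big(|S_n|>x\sqrt{n\log n}\big)}{\log n}=-\Big(\frac{x^2}{2}\wedge\frac\lambda2\Big)\quad\mbox{for all }x>0
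\end{equation}
if and only if $\log\Prob(|X|>t)/\log t\to-2-\lambda$. The event in \eqref{lmq} involves a single time, and at most one large step matters. We study two classical problems which involve all times between $1$ and $n$, and in which several large steps can cooperate.

The first concerns ordered walks. By the formula of Karlin and McGregor \cite{KM}, $k$ independent Brownian motions keep their order up to time $n$ with probability of order $n^{-k(k-1)/4}$; see Grabiner \cite{Gr}. Let $\tau$ be the first time at which $k$ independent copies of the random walk, started from distinct points, lose their order. Eichelsbacher and K\"onig \cite{EK} proved that
\begin{equation}\label{dw1}
\Prob(\tau>n)\sim \mbox{const}\cdot n^{-k(k-1)/4}
\end{equation}
if $X$ has sufficiently many moments. Denisov and Wachtel \cite{DW10} reduced the assumption to $\E|X|^{k-1}<\infty$ for $k\ge4$, and to $\E|X|^{2+\delta}<\infty$ for $k=3$. In \cite{DW12} they considered tails asymptotic to multiples of $t^{-\alpha}$, where $k\ge4$ and $k-2<\alpha<k-1$. There one extreme walk escapes by an early big jump, and
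\begin{equation}\label{dw2}
\Prob(\tau>n)\sim \mbox{const}\cdot n^{-\alpha/2-(k-1)(k-2)/4}.
\end{equation}
Their mechanism suggests that more walks escape as $\alpha$ decreases, and it suggests the corresponding exponents. We know of no published proof in the range $2<\alpha\le k-2$. For a fixed tail index $\alpha>2$, this range contains all but finitely many values of $k$. The general theory of walks in cones \cite{DW15} requires still more moments.

The second problem concerns the almost sure central limit theorem of Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}. It states that
\begin{equation}\label{Ln}
L_n=\Big(\sum_{m=1}^n\frac1m\Big)^{-1}\sum_{m=1}^n\frac1m\,\delta_{S_m/\sqrt m}
\end{equation}
converges almost surely to the standard normal law $\gamma$. March and Sepp\"al\"ainen \cite{MS} and Heck \cite{He} proved a large deviation principle (LDP) for $L_n$ with speed $\log n$ when all moments of $X$ are finite. The rate function is that of the Ornstein--Uhlenbeck process. Lifshits and Stankevich \cite{LS} showed that this moment assumption cannot be weakened. Their result does not say whether another LDP holds when it fails.

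In view of \eqref{lmq}, one would like to know how the tail of $X$ enters these two problems when the high moments are missing. We find that the non-collision probability is governed by a product of $k-1$ truncated moments, each of which changes from Gaussian to heavy-tailed behaviour at its own threshold. This yields exact asymptotics for all $k$ and all balanced regularly varying tails with $\alpha>2$. For $L_n$, an LDP on the extended line holds exactly when each tail satisfies the one-sided version of the condition attached to \eqref{lmq}.

Section 2 contains the statements and Section 3 five lemmas. Theorems 2.1, 2.2, and 2.3 are proved in Sections 4, 5, and 6. The common idea is to condition on all steps which exceed twice the square root of their own time. Such a step, of size $\xi$ at time $s$, takes its walk out of the diffusive region during $[s,\xi^2)$, and the remaining steps behave like Brownian increments on all scales at once. Replacing the step law by its conditional law below a threshold is a device also used in \cite{LMQ}. Comparing ordered walks with Brownian motion by strong approximation comes from \cite{DW10}.

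\section{Statement of the main results}

We use the tail parameters of \cite{LMQ} on the scale $\log n$:
\[
\overline\lambda=-\limsup_{t\to\infty}\frac{\log\big(t^2\Prob(|X|>t)\big)}{\log t},\qquad
\underline\lambda=-\liminf_{t\to\infty}\frac{\log\big(t^2\Prob(|X|>t)\big)}{\log t},
\]
where $\log0=-\infty$. Replacing $|X|$ by $X$ defines $\overline\lambda_1,\underline\lambda_1$, and replacing it by $-X$ defines $\overline\lambda_2,\underline\lambda_2$. All six numbers lie in $[0,\infty]$.

Fix $k\ge2$ and a point $x$ of $W=\{y\in\R^k:y_1<\cdots<y_k\}$. Let $X_{i,s}$, $1\le i\le k$, $s\ge1$, be independent copies of $X$, and put
\[
Z(n)=x+\sum_{s=1}^n(X_{1,s},\dots,X_{k,s}),\qquad \tau=\inf\{n\ge1:Z(n)\notin W\}.
\]
With $\phi_n(t)=1\wedge\frac{1+t}{\sqrt n}$, define
\[
\mu_r(n)=\E\Big(1\wedge\frac{|X|}{\sqrt n}\Big)^r,\qquad
\Pi_n=\prod_{r=1}^{k-1}\mu_r(n),\qquad
D_n=\E\prod_{1\le i<j\le k}\phi_n(|X_i-X_j|).
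\]

\begin{theorem}
{\bf (i)}~~With no further assumption on $X$,
\begin{equation}\label{t1a}
n^{-o(1)}D_n\le\Prob(\tau>n)\le n^{o(1)}\Pi_n .
\end{equation}
If $\overline\lambda=\underline\lambda=\lambda\in[0,\infty]$, then
\begin{equation}\label{t1b}
\lim_{n\to\infty}\frac{\log\Prob(\tau>n)}{\log n}=-\sum_{r=1}^{k-1}\Big(\frac r2\wedge\frac{2+\lambda}2\Big).
\end{equation}

\noindent{\bf (ii)}~~Suppose that
\begin{equation}\label{mom}
\E|X|^{2+\delta}<\infty\quad\mbox{for some }\delta\in(0,1].
\end{equation}
Then there are constants $c,C>0$ such that $cD_n\le\Prob(\tau>n)\le C\Pi_n$ for all $n$. If, moreover, $X$ is unbounded and
\begin{equation}\label{dom}
\liminf_{t\to\infty}\frac{\Prob(|X|>2t)}{\Prob(|X|>t)}>0,
\end{equation}
then $\Prob(\tau>n)\asymp\Pi_n$.
\end{theorem}

Let $B$ be a standard Brownian motion in $\R^k$. For $y\in W$, let $u_t(y)$ be the probability that $y+B$ stays in $W$ during $[0,t]$. The next theorem shows that, up to a small fraction of $\Pi_n$, the law of $X$ matters only during a bounded number of initial steps.

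\begin{theorem}
{\bf (i)}~~Under \eqref{mom} there are $c,C>0$ such that, for all integers $M\ge1$ and $n\ge2M$,
\begin{equation}\label{t2a}
\Big|\Prob(\tau>n)-\E\big[u_{n-M}(Z(M));\,\tau>M\big]\Big|\le CM^{-c}\,\Pi_n .
\end{equation}

\noindent{\bf (ii)}~~Suppose that $\Prob(|X|>t)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and that $\Prob(X>t)/\Prob(|X|>t)$ has a limit in $[0,1]$. Then there is $V(x)\in(0,\infty)$ such that
\[
\Prob(\tau>n)\sim V(x)\,\Pi_n .
\]
\end{theorem}

\begin{remark}
In Theorem 2.2 (ii), let $t^\alpha\Prob(|X|>t)$ have a finite positive limit, with $2<\alpha\le k-1$, and put $l=\lfloor\alpha\rfloor+1$. Then
\[
\Prob(\tau>n)\sim\mbox{\rm const}\cdot n^{-(k-l)\alpha/2-l(l-1)/4}\times
\begin{cases}1&\mbox{if $\alpha$ is not an integer,}\\ \log n&\mbox{if $\alpha$ is an integer.}\end{cases}
\]
The power is the price of $k-l$ jumps of order $\sqrt n$ together with the Brownian price for $l$ walks. Formula \eqref{dw2} is the case of non-integer $\alpha$ and $l=k-1$. Our proof gives $V(x)$ as a limit of finite-dimensional expectations, not in closed form.
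\end{remark}

\begin{remark}
Some regularity is needed for $\Pi_n$ to be a lower bound, even on the logarithmic scale. Two walks which jump by exactly the same amount must still avoid each other. At the end of Section 5 we give two laws with the same $\overline\lambda$ and $\underline\lambda$, whose large values differ by at most a factor $2$, for which the probabilities $\Prob(\tau>n)$ differ by a power of $n$ along a subsequence.
\end{remark}

For the last theorem, let $\mathcal P$ be the compact space of probability measures on $[-\infty,\infty]$ with the weak topology. For a finite measure $\nu$ on $\R$, put
\[
\mathcal E(\nu)=\frac12\int\big((\sqrt f)'\big)^2d\gamma
\]
if $d\nu=f\,d\gamma$ with $\sqrt f$ locally absolutely continuous, and $\mathcal E(\nu)=\infty$ otherwise. We use the convention $\infty\cdot0=0$.

\begin{theorem}
The measures $L_n$ in \eqref{Ln} satisfy an LDP in $\mathcal P$ with speed $\log n$ if and only if
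\begin{equation}\label{reg}
\overline\lambda_1=\underline\lambda_1=:\lambda_1\quad\mbox{and}\quad\overline\lambda_2=\underline\lambda_2=:\lambda_2 .
\end{equation}
In that case the rate function is $I(\nu)=\mathcal E(\nu|_{\R})+\Theta\big(\nu\{+\infty\},\nu\{-\infty\}\big)$, where
\[
\Theta(a,b)=\Big(1+\frac{\lambda_1}2\Big)a+\Big(1+\frac{\lambda_2}2\Big)b+\frac{(\lambda_2a)\wedge(\lambda_1b)}2 .
\]
\end{theorem}

\begin{remark}
All moments of $X$ are finite exactly when $\lambda_1=\lambda_2=\infty$. Then $I$ forbids mass at infinity, and we recover the rate function of \cite{He,MS}. If $0<\lambda_1,\lambda_2<\infty$, the last term of $\Theta$ makes $I$ non-convex. This term appears because the later of two jumps of opposite signs has to exceed the earlier one.
\end{remark}

\section{Preliminary lemmas}

Unless indicated otherwise, $c$ and $C$ are positive constants which depend only on $k$, $x$, and the law of $X$, and which may change from line to line. Put $p_l=l(l-1)/2$ for $l\ge1$, $p_l=0$ for $l\le0$, and $p=p_k$.

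Call the step $X_{i,s}$ \emph{big} if $|X_{i,s}|>2\sqrt s$. Let $\cB$ be the set of triples $\omega=(i,s,\xi)$ for which $X_{i,s}=\xi$ is big, and let $\cB_n$ consist of those with $s\le n$. Since
\begin{equation}\label{few}
\sum_{s\ge1}\Prob(|X|>2\sqrt s)\le\frac14,
\end{equation}
we have $\E e^{\theta|\cB|}<\infty$ for every $\theta$, and $\Prob(\cB=\emptyset)\ge(3/4)^k$. For a function $f(\omega)=f(s,\xi)\ge0$, write
\[
\langle f\rangle_n=k\sum_{s=1}^n\E\big[f(s,X);\,|X|>2\sqrt s\,\big].
\]

\begin{lemma}
For $M\le n$ and $f_0,f_1,\dots,f_r\ge0$,
\begin{equation}\label{exp}
\E\sum_{\substack{\omega_1,\dots,\omega_r\in\cB_M\\ {\rm distinct}}}\ \prod_{j=1}^rf_j(\omega_j)\prod_{\omega\in\cB_M\setminus\{\omega_1,\dots,\omega_r\}}f_0(\omega)\le e^{\langle f_0\rangle_n}\prod_{j=1}^r\langle f_j\rangle_n .
\end{equation}
Moreover, $\langle(\xi^2\wedge n)/s\rangle_n=o(\log n)$.
\end{lemma}

\noindent{\it Proof}~~Sum over the sites $(i,s)$ of $\omega_1,\dots,\omega_r$ and use independence. Every other site contributes a factor at most $1+\E[f_0(s,X);|X|>2\sqrt s]$. This gives \eqref{exp}. The last quantity in the lemma is at most $k\E[X^2(1+\log^+(X^2\wedge n))]$, which is $o(\log n)$ by dominated convergence. ~$\Box$

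\vskip 0.2cm

Let $Y_{i,s}$ be independent, with the law of $X$ conditioned on $|X|\le2\sqrt s$. Given $\cB$, the steps which are not big are distributed as the corresponding $Y_{i,s}$. Under $\Prob_{m,y}$, where $m\ge1$ is an integer and $y\in\R^k$, let
\[
Y(t)=y+\sum_{m<s\le t}(Y_{1,s},\dots,Y_{k,s}),\qquad t\ge m.
\]

\begin{lemma}
{\bf (i)}~~For every $\theta>0$, the expectation $\E_{m,0}\exp\big(\theta\max_{m\le t\le m'}|Y(t)|/\sqrt{m'}\big)$ is bounded uniformly in $m\le m'$.

\noindent{\bf (ii)}~~There is a nonincreasing sequence $\eta_m\to0$ in $(0,1]$ such that, for each $m$, one can couple $Y$ under $\Prob_{m,0}$ with $B$ so that
\[
\Prob\Big(\sup_{t\le3m}|Y(m+t)-B(t)|>\eta_m\sqrt m\Big)\le\eta_m .
\]
Under \eqref{mom} one can take $\eta_m\le Cm^{-c}$.
\end{lemma}

\noindent{\it Proof}~~We have $|\E Y_{i,s}|\le s^{-1/2}$, $\E Y_{i,s}^2\le4/3$, and $|Y_{i,s}|\le2\sqrt{m'}$ for $s\le m'$. Hence
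\[
\E\exp\big(\pm\theta Y_{i,s}/\sqrt{m'}\big)\le1+\theta(sm')^{-1/2}+C_\theta/m'.
\]
Multiplying these bounds, centering, and applying Doob's inequality gives (i).

The $Y_{i,s}$ with $m<s\le4m$ can be made equal to the $X_{i,s}$ outside an event of probability $3km\Prob(|X|>2\sqrt m)$. This tends to $0$, and is $O(m^{-\delta/2})$ under \eqref{mom}. The first claim of (ii) therefore follows from Donsker's theorem and Skorokhod's representation. For the second, use Sakhanenko's coupling \cite{Sa}, for which
\[
\E\max_{s\le m}|S_s-B_1(s)|^{2+\delta}\le C_\delta\,m\,\E|X|^{2+\delta},
\]
together with Markov's inequality and the Gaussian bound for the oscillation of $B$ on unit intervals. ~$\Box$

\begin{lemma}
There is a bounded smooth function $v$ on $\R^k$, with bounded gradient, such that
\begin{equation}\label{tanh}
u_t(y)=v\Big(\frac y{\sqrt t}\Big)\prod_{i<j}\tanh\frac{y_j-y_i}{\sqrt t},\qquad y\in W,\ t>0.
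\end{equation}
\end{lemma}

\noindent{\it Proof}~~By scaling, let $t=1$. The density at time $1$ of $y+B$ killed on leaving $W$ is $\det[\varphi(z_j-y_i)]$, where $\varphi$ is the standard normal density \cite{KM}. Integration over $z\in W$ gives
\[
u_1(y)=\E\,{\rm sgn}\prod_{i<j}\big(y_j+B_j(1)-y_i-B_i(1)\big).
\]
The right side is antisymmetric on $\R^k$. It belongs to the class $C_b^\infty$ of functions which are bounded together with all their derivatives.

If $f\in C_b^\infty$ vanishes on $\{y_i=y_j\}$, then $f/\tanh(y_j-y_i)$ extends to an element of $C_b^\infty$. This is clear for $|y_j-y_i|\ge1$, and follows from Taylor's formula with integral remainder for $|y_j-y_i|\le2$. By continuity, the quotient vanishes on every other hyperplane on which $f$ vanishes. Dividing by the $p$ factors in turn gives $v$. ~$\Box$

\vskip 0.2cm

We use \eqref{tanh} to define $u_t$ on all of $\R^k$. For $J\subset\{1,\dots,k\}$, call $y$ \emph{$J$-ordered} if $y_i<y_j$ for all $i<j$ in $J$. Let $O_J(m')$ be the event that $Y$ is $J$-ordered up to time $m'$. Let $O^B_J(t)$ be the event that $y+B$ is $J$-ordered on $[0,t]$. The index $J$ is omitted when $J=\{1,\dots,k\}$.

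\begin{lemma}
Let $2m\le m'\le4m$ and let $y$ be $J$-ordered. Let $f\in C^1(\R^k)$ satisfy
\[
|f(y+\sqrt m\,z)|+\sqrt m\,|\nabla f(y+\sqrt m\,z)|\le A(1+|z|)^p\quad\mbox{for all }z.
\]
Then
\[
\Big|\E_{m,y}\big[f(Y(m'));O_J(m')\big]-\E\big[f(y+B(m'-m));O_J^B(m'-m)\big]\Big|\le CA\eta_m^{1/2}.
\]
\end{lemma}

\noindent{\it Proof}~~Use the coupling of Lemma 3.2. Let $\Omega_0$ be the event that the coupling error is at most $\eta_m\sqrt m$ and that, for all $i<j$ in $J$,
\[
\Big|\min_{t\le m'-m}\big(y_j-y_i+B_j(t)-B_i(t)\big)\Big|>2\eta_m\sqrt m .
\]
Each minimum has a density bounded by $C/\sqrt m$, so $\Prob(\Omega_0^c)\le C\eta_m$. On $\Omega_0$ the two ordering events coincide, and the two values of $f$ differ by at most $CA\eta_m(1+|B(m'-m)|/\sqrt m)^p$. On $\Omega_0^c$ use the Cauchy--Schwarz inequality and Lemma 3.2 (i). ~$\Box$

\vskip 0.2cm

We now iterate Lemma 3.4 over dyadic blocks. Put
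\[
\Delta_J(y)=\prod_{i<j\ {\rm in}\ J}(y_j-y_i),\qquad \Delta_{J,m}(y)=\prod_{i<j\ {\rm in}\ J}\big(\sqrt m+|y_j-y_i|\big),
\]
\[
G_m(y)=\Big(1+\frac{|y|}{\sqrt m}\Big)^p,\qquad h_{m,n}(y)=\prod_{i<j}\Big(1\wedge\frac{\sqrt m+|y_j-y_i|}{\sqrt n}\Big).
\]
For a sufficiently large constant $C_0$, let
\[
K(m,m')=\exp\Big(C_0\int_m^{m'}\eta_{\lceil t/2\rceil}^{1/4}\frac{dt}t\Big),\qquad K_n=K(1,n).
\]
Then $K_n=n^{o(1)}$, and $K_n$ is bounded under \eqref{mom}.

\begin{lemma}
{\bf (i)}~~If $m\le m'$ and $y$ is $J$-ordered, then
\[
\E_{m,y}\big[G_{m'}(Y(m'));O_J(m')\big]\le CK(m,m')\,(m/m')^{p_{|J|}/2}\,G_m(y).
\]

\noindent{\bf (ii)}~~If $m$ is large enough, $n\ge m$, and $y_{i+1}-y_i\ge\sqrt m$ for all $i$, then
\[
\Prob_{m,y}(O(n))\ge cK_n^{-1}\prod_{i<j}\Big(1\wedge\frac{y_j-y_i}{\sqrt n}\Big).
\]

\noindent{\bf (iii)}~~Under \eqref{mom}, for $n\ge2m$ and $y\in W$,
\[
\big|\Prob_{m,y}(O(n))-u_{n-m}(y)\big|\le Cm^{-c}h_{m,n}(y).
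\]
\end{lemma}

\noindent{\it Proof}~~{\bf Two recursions.}~~Let $R\ge\sqrt m$, and let $w>0$ be a function such that
\begin{equation}\label{w}
w(y+z)\le w(y)(1+2|z|/R)^p\quad\mbox{for all }y,z\in\R^k .
\end{equation}
Under $\Prob_{m,y}$, the vector $\zeta=(Y(2m)-y)/\sqrt m$ has uniformly bounded moments of every order. Also
\begin{equation}\label{crude}
\Delta_{J,2m}(Y(2m))\le C\Delta_{J,m}(y)(1+|\zeta|)^p,\qquad
\Big|\frac{w(Y(2m))}{w(y)}-1\Big|\le\frac{C\sqrt m}R(1+|\zeta|)^p .
\end{equation}
The polynomial $\Delta_J$ is harmonic and vanishes when two coordinates in $J$ meet. By optional stopping, $\E[\Delta_J(y+B(m));O^B_J(m)]=\Delta_J(y)$. Lemma 3.4 applies to $f=\Delta_J$ with $A=C\Delta_{J,m}(y)$. Together with \eqref{crude}, it gives
\[
\Big|\E_{m,y}\big[(\Delta_Jw)(Y(2m));O_J(2m)\big]-(\Delta_Jw)(y)\Big|\le C\Big(\eta_m^{1/2}+\frac{\sqrt m}R\Big)(\Delta_{J,m}w)(y).
\]

Next, let $d$ be the smallest gap between the coordinates of $y$ in $J$, with $d=\infty$ if $|J|\le1$. Lemma 3.4 with $f=1$ and the reflection principle give $\Prob_{m,y}(O_J(2m))\le d/\sqrt m+C\eta_m^{1/2}$. By \eqref{crude} and the Cauchy--Schwarz inequality,
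\begin{align*}
\E_{m,y}\big[(\Delta_{J,2m}w)(Y(2m));O_J(2m)\big]&\le C\,\Prob_{m,y}(O_J(2m))^{1/2}(\Delta_{J,m}w)(y)\\
&\le\big(\tfrac14+C\eta_m^{1/4}\big)(\Delta_{J,m}w)(y)+C_1(\Delta_Jw)(y).
\end{align*}
Indeed, the first term on the last line suffices when $d/\sqrt m$ is below a small constant. Otherwise $\Delta_{J,m}(y)\le C\Delta_J(y)$, and the second term suffices.

Put $m_r=2^rm$ and
\[
A_r=\E_{m,y}\big[(\Delta_Jw)(Y(m_r));O_J(m_r)\big],\qquad A_r^*=\E_{m,y}\big[(\Delta_{J,m_r}w)(Y(m_r));O_J(m_r)\big].
\]
Let $e_r=C(\eta_{m_r}^{1/4}+\sqrt{m_r}/R)$. As long as $m_r\le R^2$, the Markov property gives
\begin{equation}\label{rec}
|A_{r+1}-A_r|\le e_rA_r^*,\qquad A_{r+1}^*\le\big(\tfrac14+e_r\big)A_r^*+C_1A_r .
\end{equation}
With $C_2=4C_1\vee2^p$, the number $(C_2A_r)\vee A_r^*$ grows at each step by a factor at most $1+C_2e_r$. The terms $\sqrt{m_r}/R$ have a bounded sum, and $\eta_{m_r}\le\eta_{\lceil t/2\rceil}$ for $t\in[m_r,m_{r+1}]$. A final incomplete block costs a constant factor, by the bounds used in \eqref{crude}. Hence
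\begin{equation}\label{many}
\E_{m,y}\big[(\Delta_{J,m'}w)(Y(m'));O_J(m')\big]\le CK(m,m')(\Delta_{J,m}w)(y),\qquad m\le m'\le R^2 .
\end{equation}

{\bf Proof of (i).}~~If $|y|\le\sqrt{m'}$, apply \eqref{many} with $w=G_{m'}$ and $R=\sqrt{m'}$. The claim follows from
\[
\Delta_{J,m'}\ge(m')^{p_{|J|}/2},\qquad w(y)\le2^p,\qquad \Delta_{J,m}(y)\le Cm^{p_{|J|}/2}G_m(y).
\]
If $|y|>\sqrt{m'}$, Lemma 3.2 (i) gives $\E_{m,y}G_{m'}(Y(m'))\le C(|y|/\sqrt{m'})^p\le C(m/m')^{p/2}G_m(y)$.

{\bf Proof of (ii).}~~Take $J=\{1,\dots,k\}$ and
\begin{equation}\label{cap}
w(y)=\prod_{i<j}\big(1+|y_j-y_i|/R\big)^{-1},
\end{equation}
which satisfies \eqref{w}. Let $R$ be a large constant multiple of $\sqrt n$ and let $m$ be large, so that $e_r\le1/(4C_2)$ whenever $m_r\le2n$. By assumption, $A_0^*\le C_2A_0$. If $A_r^*\le C_2A_r$, then \eqref{rec} yields
\[
A_{r+1}\ge(1-C_2e_r)A_r\ge\tfrac34A_r,\qquad A_{r+1}^*\le\tfrac34C_2A_r\le C_2A_{r+1}.
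\]
By induction, $A_r\ge cK_n^{-1}A_0$ for the index $r$ with $n\le m_r<2n$. Finally, $\Delta_Jw\le R^p$, so $\Prob_{m,y}(O(n))\ge R^{-p}A_r$. This proves (ii).

{\bf Proof of (iii).}~~Take $w$ as in \eqref{cap} with $R=\sqrt n$. Then $h_{m',n}\asymp n^{-p/2}\Delta_{J,m'}w$, uniformly for $m'\le n$. So \eqref{many} gives
\begin{equation}\label{hh}
\E_{m,y}\big[h_{m',n}(Y(m'));O(m')\big]\le Ch_{m,n}(y),\qquad m\le m'\le n .
\end{equation}
Let $q$ be the largest index with $m_q\le n/2$, and redefine $m_{q+1}=n$. Put
\[
F_r=\E_{m,y}\big[u_{n-m_r}(Y(m_r));O(m_r)\big],\qquad 0\le r\le q+1,
\]
where $u_0\equiv1$. For $r<q$, differentiation of \eqref{tanh} shows that $f=u_{n-m_{r+1}}$ satisfies
\[
|f|+\sqrt{m_r}\,|\nabla f|\le Ch_{m_r,n}\quad\mbox{on }\R^k .
\]
This also holds for $r=q$, because $h_{m_q,n}\ge2^{-p}$. Moreover, $h_{m_r,n}(y'+\sqrt{m_r}z)\le h_{m_r,n}(y')(1+2|z|)^p$. Lemma 3.4, the Markov property of $B$, and \eqref{hh} now give
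\[
|F_{r+1}-F_r|\le C\eta_{m_r}^{1/2}h_{m,n}(y).
\]
Summing over $r$ proves (iii). ~$\Box$

\section{Proof of Theorem 2.1}

{\bf A bound conditional on the big steps.}~~Say that $(i,s,\xi)\in\cB$ is \emph{active} at time $t$ if $s\le t<\xi^2$. Let $N(t)$ be the number of active steps. Let $\widetilde Z(m)$ be obtained from $Z(m)$ by subtracting the steps active at time $m$, and put $g_m=G_m(\widetilde Z(m))\ge1$. We claim that
\begin{equation}\label{q1}
\E\big[g_n;\tau>n\,\big|\,\cB\big]\le C^{1+|\cB_n|}K_n\exp\Big(-\frac12\int_1^np_{k-N(t)}\frac{dt}t\Big).
\end{equation}

Call an integer $m\in[1,n]$ a \emph{break} if $m=1$, or if $m\in\{s,\lceil\xi^2\rceil\}$ for some $(i,s,\xi)\in\cB_n$. There are at most $1+2|\cB_n|$ breaks. Let $d_m$ be the number of big steps with $\lceil\xi^2\rceil=m$. A big step is active at the time when it is made, and has modulus at most $\sqrt m$ if it expires at $m$. Therefore $|\widetilde Z(m)-\widetilde Z(m-1)|\le(2k+d_m)\sqrt m$, and
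\begin{equation}\label{break}
g_1\le C,\qquad g_m\le C^{1+d_m}g_{m-1}\quad(m\ge2).
\end{equation}

Let $m$ be a break, and let $m'$ be the integer preceding the next break, or $m'=n$ if there is none. On $[m,m']$ the set of active steps is constant, and, given $\cB$, the process $\widetilde Z$ moves as $Y$. Let $J$ be the set of walks with no active step there. Then $|J|\ge k-N(m)$. The coordinates of $\widetilde Z$ in $J$ equal those of $Z$, so they are ordered before time $\tau$. Lemma 3.5 (i) therefore applies on $[m,m']$.

Apply this estimate and \eqref{break} alternately, going backwards from $n$. The factors $K(m,m')$ multiply to at most $K_n$. Each unit interval $[m-1,m]$ ending at a break $m\ge2$ contributes at most $p\log2$ to the integral in \eqref{q1}. This proves \eqref{q1}.

Enumerate $\cB_n$ as $(i_r,s_r,\xi_r)$ with $|\xi_1|\ge|\xi_2|\ge\cdots$, and let $1\le\kappa\le3/2$. For every integer $N\ge0$,
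\[
\frac{p-p_{k-N}}2=\sum_{r=1}^N\frac{(k-r)^+}2\le\kappa N+\sum_{r=1}^N\Big(\frac{k-r}2-\kappa\Big)^+ .
\]
We have $\int_1^nN(t)\,dt/t=\sum_r\log((\xi_r^2\wedge n)/s_r)$. Also, for $t\le n$, the inequality $N(t)\ge r$ implies $t<\xi_r^2$. Thus \eqref{q1} yields
\begin{equation}\label{q2}
\E\big[g_n;\tau>n\,\big|\,\cB\big]\le C^{1+|\cB_n|}K_n\,n^{-p/2}\prod_{r=1}^{|\cB_n|}s_r^{-\kappa}\,(\xi_r^2\wedge n)^{\kappa\vee\frac{k-r}2}.
\end{equation}

\vskip 0.1cm

\noindent{\bf The upper bounds.}~~For $M\le n$, enumerate $\cB_M$ in the same way. For $\kappa'\ge1$ and any fixed constant $C$, put
\[
\Psi_{M,n}(\kappa,\kappa')=n^{-p/2}\prod_{r=1}^{|\cB_M|}Cs_r^{-\kappa'}(\xi_r^2\wedge n)^{\kappa\vee\frac{k-r}2}.
\]
The factor with index $r\le k-3$ is given by $f_r=Cs^{-\kappa'}(\xi^2\wedge n)^{(k-r)/2}$. All later factors are given by $f_0=Cs^{-\kappa'}(\xi^2\wedge n)^\kappa$. Splitting according to the number of factors of the first kind and using \eqref{exp}, we obtain
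\[
\E\Psi_{M,n}(\kappa,\kappa')\le n^{-p/2}e^{\langle f_0\rangle_n}\prod_{r=1}^{k-3}\big(1+\langle f_r\rangle_n\big)\le C\,e^{\langle f_0\rangle_n}\Big(\sum_{s\le n}s^{-\kappa'}\Big)^k\,\Pi_n .
\]
In the last step we used $n^{r/2}\mu_r(n)=\E(|X|\wedge\sqrt n)^r\ge c$ for $1\le r\le k-1$.

For $\kappa=\kappa'=1$, Lemma 3.1 gives $\E\Psi_{n,n}(1,1)\le n^{o(1)}\Pi_n$. Under \eqref{mom}, take $\kappa=1+\delta/2$ and $\kappa'=1+\delta/4$. Then $\langle f_0\rangle_n$ and the sum over $s$ are bounded, so
\begin{equation}\label{psi}
\E\Psi_{M,n}(1+\delta/2,\,1+\delta/4)\le C\,\Pi_n,\qquad M\le n .
\end{equation}
In view of \eqref{q2}, both upper bounds of the theorem follow.

\vskip 0.2cm

\noindent{\bf The lower bounds.}~~Call a step vector \emph{sorted} if its coordinates are nondecreasing. A sorted step does not decrease any gap. Since $X$ is non-degenerate, there is $\epsilon>0$ such that, for each $i$, with positive probability a step vector is sorted and increases the $i$-th gap by at least $\epsilon$. Fix $m$ large enough for Lemma 3.5 (ii), and with $\epsilon\lfloor(m-1)/k\rfloor\ge\sqrt m$. With positive probability, the steps at times $2,\dots,m$ are all sorted and together increase every gap by at least $\sqrt m$.

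If the first step is sorted as well, then $\tau>m$ and
\[
Z_j(m)-Z_i(m)\ge\sqrt m+X_{j,1}-X_{i,1}\quad\mbox{for }i<j.
\]
With probability at least $(3/4)^k$ there is no big step after time $m$. Lemma 3.5 (ii) and the symmetry of the product defining $D_n$ give
\[
\Prob(\tau>n)\ge cK_n^{-1}\,\E\Big[\prod_{i<j}\phi_n(X_j-X_i);\,X_1\le\cdots\le X_k\Big]\ge\frac c{k!}K_n^{-1}D_n .
\]
This proves \eqref{t1a} and the first assertion of (ii).

\vskip 0.2cm

\noindent{\bf Comparison of $D_n$ and $\Pi_n$.}~~Let $\overline\lambda=\underline\lambda=\lambda$ and $\alpha=2+\lambda$. Then $\mu_r(n)=n^{-(r\wedge\alpha)/2+o(1)}$, which gives the upper half of \eqref{t1b}. If $\alpha\ge k-1$, the lower half follows from $D_n\ge n^{-p/2}$. Otherwise let $l=\lfloor\alpha\rfloor+1$ and $\epsilon>0$. Restrict the expectation defining $D_n$ to the event
\[
|X_j|\le2\quad(j\le l),\qquad n^{1/2+2j\epsilon}<|X_j|\le n^{1/2+(2j+1)\epsilon}\quad(j>l).
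\]
This shows that $D_n\ge n^{-p_l/2-(k-l)\alpha/2-C\epsilon}$ for large $n$. Letting $\epsilon\to0$ proves \eqref{t1b}.

Finally, assume \eqref{dom}. Then there is $\theta\in(0,1)$ such that $\Prob(|X|>2t)\ge\theta\Prob(|X|>t)$ for all $t\ge0$. The quantile function $Q(z)=\inf\{t\ge0:\Prob(|X|>t)\le z\}$ is nonincreasing and satisfies $Q(\theta z)\ge2Q(z)$. If $|X_j|\ge2|X_{j-1}|$ for $2\le j\le k$, then $\phi_n(|X_i-X_j|)\ge\phi_n(|X_j|)/2$ for $i<j$.

Represent the $|X_j|$ as $Q$ of independent uniform variables. Restrict these variables to the points $(\theta^{j-1}z_j)_{j\le k}$ with $1>z_1>\cdots>z_k>0$. The Jacobian is $\theta^p$, and we get
\[
D_n\ge\Big(\frac\theta2\Big)^p\int_{1>z_1>\cdots>z_k>0}\ \prod_{j=1}^k\phi_n(Q(z_j))^{j-1}dz\ge\frac{(\theta/2)^p}{k!}\prod_{r=1}^{k-1}\E\phi_n(|X|)^r\ge c\,\Pi_n .
\]
The middle inequality holds because the decreasing arrangement of $z_1,\dots,z_k$ maximizes the integrand. The proof of Theorem 2.1 is finished. ~$\Box$

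\section{Proof of Theorem 2.2}

{\bf (i)}~~Let $\kappa=1+\delta/2$, and let $H$ be the event that no big step occurs at a time in $(M,n]$. It is independent of the first $M$ steps, and $\Prob(H^c)\le CM^{-\delta/2}$. On $H^c$, some $s_r$ in \eqref{q2} exceeds $M$. Hence \eqref{psi} gives
\begin{equation}\label{late}
\Prob(\tau>n,\,H^c)\le CM^{-\delta/4}\,\Pi_n .
\end{equation}

We next show that, uniformly in $M\le n$,
\begin{equation}\label{hM}
\E\big[h_{M,n}(Z(M));\,\tau>M\big]\le C\,\Pi_n .
\end{equation}
Let $\xi_1,\xi_2,\dots$ be the sizes of the steps in $\cB_M$ in order of decreasing modulus, and put $\xi_r=0$ for $r>|\cB_M|$. The $r-1$ largest steps belong to at most $r-1$ walks. So the $r$-th largest of the numbers $|Z_i(M)|$ is at most $|\widetilde Z(M)|+|\cB_M|\,|\xi_r|$. Bounding each difference of two coordinates by twice the larger modulus, we find
\begin{align*}
h_{M,n}(Z(M))&\le C^{1+|\cB_M|}g_M\prod_{r=1}^{k-1}\Big(\frac{(M\vee\xi_r^2)\wedge n}n\Big)^{(k-r)/2}\\
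&=C^{1+|\cB_M|}g_M\Big(\frac Mn\Big)^{p/2}\prod_{r=1}^{|\cB_M|}\Big(\frac{\xi_r^2\wedge n}{\xi_r^2\wedge M}\Big)^{(k-r)^+/2}.
\end{align*}
Now apply \eqref{q2} at time $M$. Given $\cB$, the expectation in \eqref{hM} is at most $C\Psi_{M,n}(\kappa,\kappa)$. Thus \eqref{hM} follows from \eqref{psi}.

Given $H$, the process $Z$ moves as $Y$ on $[M,n]$. Therefore
\[
\Prob(\tau>n,\,H)=\Prob(H)\,\E\big[\Prob_{M,Z(M)}(O(n));\,\tau>M\big].
\]
By Lemma 3.5 (iii) and \eqref{hM}, replacing $\Prob_{M,Z(M)}(O(n))$ by $u_{n-M}(Z(M))$ causes an error at most $CM^{-c}\Pi_n$. The same is true of replacing $\Prob(H)$ by $1$, since $u_{n-M}\le Ch_{M,n}$ by \eqref{tanh}. Together with \eqref{late}, this proves \eqref{t2a}.

\vskip 0.2cm

\noindent{\bf (ii)}~~The hypotheses imply \eqref{mom} and \eqref{dom}, so $\Prob(\tau>n)\asymp\Pi_n$. By \eqref{t2a}, it suffices to prove that
\begin{equation}\label{VM}
V_M(x)=\lim_{n\to\infty}\Pi_n^{-1}\,\E\big[u_{n-M}(Z(M));\,\tau>M\big]
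\end{equation}
exists for each fixed $M$. Indeed, the upper and lower limits of $\Prob(\tau>n)/\Pi_n$ are then both within $CM^{-c}$ of $V_M(x)$, and $V(x)=\lim_MV_M(x)$.

Call $(X_{i,1},\dots,X_{i,M})$ the $i$-th \emph{row}, and let $\chi_i$ be the largest modulus of its entries. For $0\le r\le k-1$, let $Q_{n,r}$ be the law of a row reweighted by $\phi_n(\chi)^r/\E\phi_n(\chi)^r$. We describe these laws as $n\to\infty$.

If $\E|X|^r<\infty$, then $Q_{n,r}$ converges in total variation, and $\E\phi_n(\chi)^r/\mu_r(n)\to\E(1+\chi)^r/\E|X|^r$.

If $\E|X|^r=\infty$, then $r\ge\alpha$. We use the identity
\[
n^{r/2}\phi_n(\chi)^r=\int_0^{\sqrt n}rt^{r-1}I\{1+\chi>t\}\,dt
\]
and the relation $\Prob(1+\chi>t)\sim M\Prob(|X|>t)$. They show that $\E\phi_n(\chi)^r/\mu_r(n)\to M$. The identity also shows that $Q_{n,r}$ is a mixture of the laws $\Prob(\,\cdot\mid1+\chi>t)$, with mixing density proportional to $t^{r-1}\Prob(1+\chi>t)$ on $(0,\sqrt n)$. The mixing variable $t$ tends to infinity in probability. By Karamata's theorem, $t/\sqrt n$ tends to $0$ in probability if $r=\alpha$. If $r>\alpha$, it converges in law to the density $(r-\alpha)z^{r-\alpha-1}$ on $(0,1)$.

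As $t\to\infty$, the law $\Prob(\,\cdot\mid1+\chi>t)$ is within $o(1)$ in total variation of the following law. One uniformly chosen entry is a copy of $X$ conditioned on $1+|X|>t$, and the other entries are independent copies of $X$. By regular variation and tail balance, the chosen entry divided by $t$ converges in law to a two-sided Pareto variable.

By Skorokhod's representation, we can therefore construct rows on one probability space, with laws within $o(1)$ of $Q_{n,r}$ in total variation, such that almost surely:
\begin{itemize}
\item if $\E|X|^r<\infty$, the row does not depend on $n$;
\item if $\E|X|^r=\infty$, only one entry $\xi^{(n)}$ depends on $n$, and its position does not. This entry tends to $+\infty$ or to $-\infty$, and $\xi^{(n)}/\sqrt n$ converges. The limit is $0$ if $r=\alpha$, and has a law without atoms if $r>\alpha$.
\end{itemize}

Give the rows the ranks $0,\dots,k-1$ in increasing order of $\chi_i$, breaking ties by index. For a bijection $\sigma:\{1,\dots,k\}\to\{0,\dots,k-1\}$, let $R_\sigma$ be the event that row $i$ has rank $\sigma(i)$ for all $i$. On $R_\sigma$ we have $\prod_i\phi_n(\chi_i)^{\sigma(i)}=\prod_{i<j}\phi_n(\chi_i\vee\chi_j)$. By \eqref{tanh}, the expression under the limit in \eqref{VM} equals
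\begin{equation}\label{tilt}
\prod_{r=1}^{k-1}\frac{\E\phi_n(\chi)^r}{\mu_r(n)}\ \sum_\sigma\int F_{n,\sigma}\ d\bigotimes_{i=1}^kQ_{n,\sigma(i)},
\end{equation}
where
\[
F_{n,\sigma}=I\big(R_\sigma\cap\{\tau>M\}\big)\,v\Big(\frac{Z(M)}{\sqrt{n-M}}\Big)\prod_{i<j}\frac{\tanh\big((Z_j(M)-Z_i(M))/\sqrt{n-M}\big)}{\phi_n(\chi_i\vee\chi_j)} .
\]
The function $F_{n,\sigma}$ is bounded by a constant depending on $M$ but not on $n$.

Evaluate it on independent rows constructed as above. At most one row has rank $\alpha$, and the limits attached to the ranks above $\alpha$ have distinct nonzero moduli. Hence each of the differences $\chi_j-\chi_i$ and $Z_j(s)-Z_i(s)$, $s\le M$, is either independent of $n$ or tends to $+\infty$ or $-\infty$. So the indicator is eventually constant. The factor $v$ converges by continuity.

Each quotient in the product converges as well. If both rows are independent of $n$, its limit is $(Z_j(M)-Z_i(M))/(1+\chi_i\vee\chi_j)$. If one of the rows has rank above $\alpha$, the numerator converges and the denominator has a positive limit. In the remaining case, one row is fixed and the other has a divergent entry which is $o(\sqrt n)$, so the limit is $\pm1$. By bounded convergence, \eqref{tilt} has a limit. ~$\Box$

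\vskip 0.3cm

\noindent{\bf The example of Remark 2.2.}~~Let $k=5$, let $t_1$ be large, and let $t_{r+1}=e^{t_r}$. Put $\Prob(X=t_r)=t_r^{-5/2}$, and place the remaining mass in $[-2,2]$ so that $\E X=0$ and $\E X^2=1$. Then \eqref{mom} holds, and $\Pi_n\asymp n^{-4}$ along $n=\lfloor t_r^2\rfloor$.

Take $M=\lfloor n^\epsilon\rfloor$. The probability that one of the first $5M$ steps exceeds $t_r$ is smaller than every power of $n$. The probability that at least $\ell$ of them equal $t_r$ is at most $(5Mn^{-5/4})^\ell$. If there are exactly $\ell=0,1,2,3$ such steps, then at least $10,6,4,3$ pairs of walks, respectively, make equally many of them. Each such pair contributes a factor at most $Mn^{-1/2+o(1)}$ to \eqref{tanh}. So the expectation in \eqref{t2a} is at most $n^{-17/4+C\epsilon}$. Choosing $\epsilon$ small, we get $\Prob(\tau>n)\le n^{-4-c}$ for large $n$ in this subsequence.

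Now spread each atom uniformly over $[t_r,2t_r]$ and readjust the mass in $[-2,2]$. Two of the $X_i$ lie in $[t_r,2t_r]$ at distance at least $t_r/3$, with the other three in $[-2,2]$, with probability at least $cn^{-5/2}$. Thus $\Prob(\tau>n)\ge cD_n\ge cn^{-4}$ along the same subsequence. Both laws have $\overline\lambda=1/2$ and $\underline\lambda=\infty$.

\section{Proof of Theorem 2.3}

We use the decomposition of Section 3 and Lemmas 3.1 and 3.2 for a single walk, and drop the index $i$. Put $T=\log n$. Call nonnegative random variables $\zeta_n$ \emph{negligible} if $T^{-1}\log\Prob(\zeta_n>\epsilon T)\to-\infty$ for every $\epsilon>0$. This is the case if $\log\E e^{\theta\zeta_n}=o(T)$ for every $\theta>0$. In particular, $|\cB|$ is negligible. The general facts on large deviations used below are in Dembo and Zeitouni \cite[Sections 4.1 and 4.2]{DZ}.

\vskip 0.2cm

\noindent{\bf Separation of the small and the big steps.}~~Take $(Y_s)$ independent of $\cB$. Let $X_s=\xi$ if $(s,\xi)\in\cB$, and $X_s=Y_s$ otherwise. Apply Lemma 3.2 independently on the dyadic blocks. This produces a real Brownian motion $B$, independent of $\cB$, such that the variables
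\[
\rho_r=2^{-r/2}\sup_{2^r\le t\le2^{r+1}}\Big|\sum_{2^r<s\le t}Y_s-B(t)+B(2^r)\Big|
\]
are independent and tend to $0$ in probability. Their exponential moments of each order are bounded, so $\E e^{\theta\rho_r}\to1$ for every $\theta$. For $t\ge0$ put
\[
\widehat S(t)=e^{-t/2}S_{\lfloor e^t\rfloor},\qquad U(t)=e^{-t/2}B(e^t),\qquad \Xi(t)=e^{-t/2}\sum_{(s,\xi)\in\cB,\ s\le e^t}\xi .
\]
Then $U$ is a stationary Ornstein--Uhlenbeck process with covariance $e^{-|t-t'|/2}$. Summing geometric series, we find that
\begin{equation}\label{neg}
\int_0^T|\widehat S-U-\Xi|\,dt\le C\Big(|Y_1-B(1)|+\sum_{2^r\le n}\rho_r+|\cB|\Big),
\end{equation}
which is negligible.

Divide $[0,\infty)$ into $A_0=\{|\Xi|\le1\}$ and $A_\pm=\{\pm\Xi>1\}$. Let $a_nT$ and $b_nT$ be the Lebesgue measures of $A_+\cap[0,T]$ and $A_-\cap[0,T]$. The process $\Xi$ vanishes before the first big step, and is a multiple of $e^{-t/2}$ from each big step until the next. Therefore $A_+\cup A_-$ is a union of at most $|\cB|$ disjoint bounded intervals, and
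\begin{equation}\label{xi}
\int_{A_0}|\Xi|\,dt\le2|\cB|,\qquad\int_{A_+\cup A_-}\Xi^{-2}\,dt\le|\cB| .
\end{equation}

Let $f$ be Lipschitz and constant near each of $\pm\infty$. Such functions are dense in $C[-\infty,\infty]$. Deterministically,
\[
T\int f\,dL_n=\int_0^Tf(\widehat S)\,dt+O(1).
\]
By \eqref{neg}, we may replace $\widehat S$ by $U+\Xi$ with a negligible error. By \eqref{xi}, we may then replace $f(U+\Xi)$ by $f(U)$ on $A_0$.

On $A_\pm$ we have $|f(U+\Xi)-f(\pm\infty)|\le C_f(1+|U|)/|\Xi|$. By \eqref{xi}, the resulting error is at most
\[
C_f\Big(|\cB|\int_0^T(1+|U|)^2dt\Big)^{1/2}.
\]
The covariance operator of $U$ on $[0,T]$ has norm at most $4$ and trace $T$, so $\E\exp(\frac1{16}\int_0^TU^2dt)\le e^{T/8}$. As $|\cB|$ is negligible, this error is negligible too.

Next we remove the gaps in $A_0$. Write $dU=-\frac12U\,dt+d\beta$. Let $\widetilde U$ solve the same equation with $\widetilde U(0)=U(0)$, driven by the increments of $\beta$ over $A_0$ placed end to end. Given $\cB$, it is a stationary Ornstein--Uhlenbeck process, so it is independent of $\cB$.

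Compare $\widetilde U$ with the path of $U$ from which $A_+\cup A_-$ has been cut out. Their difference decays like $e^{-t/2}$, except for a jump $U(t')-U(t)$ at each removed interval $[t,t')$. The integral of its modulus is thus at most $2\sum|U(t')-U(t)|$. Each of these increments has variance at most $2$. Increments over disjoint intervals $I,I'$ have covariance $-\frac14\int_I\int_{I'}e^{-|t-t'|/2}dt'\,dt$. Hence, given $\cB$, every signed sum of the increments has variance at most $4|\cB|$, and
\[
\E\exp\Big(\theta\sum|U(t')-U(t)|\Big)\le\E\big(2e^{2\theta^2}\big)^{|\cB|}<\infty .
\]
We conclude that $L_n$ is exponentially equivalent in $\mathcal P$ to
\[
\Gamma_n(1-a_n-b_n)+a_n\delta_{+\infty}+b_n\delta_{-\infty},\qquad\mbox{where }\ \Gamma_n(z)=\frac1T\int_0^{zT}\delta_{\widetilde U(t)}\,dt .
\]

\noindent{\bf Reduction to $(a_n,b_n)$.}~~By the theorem of Donsker and Varadhan \cite{DV} (see also \cite{DS}), $\Gamma_n(1)$ satisfies the LDP in the probability measures on $\R$, with speed $T$ and good rate function $\mathcal E$. Since $\mathcal E$ is homogeneous of degree one, the same holds for $\Gamma_n(z)$ in the measures of mass $z$.

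Consider the triple $(\Gamma_n(1-a_n-b_n),a_n,b_n)$ in the space of all $(\nu,a,b)$, where $\nu$ is a measure on $\R$, $a,b\ge0$, and $\nu(\R)+a+b=1$. It is exponentially tight, because $\Gamma_n(z)\le\Gamma_n(1)$. The map $z\mapsto\Gamma_n(z)$ is $1$-Lipschitz in total variation and independent of $(a_n,b_n)$. So the upper and lower small-ball rates of the triple at $(\nu,a,b)$ equal $\mathcal E(\nu)$ plus those of $(a_n,b_n)$ at $(a,b)$.

The map $(\nu,a,b)\mapsto\nu+a\delta_{+\infty}+b\delta_{-\infty}$ is a continuous bijection onto $\mathcal P$. By the contraction principle and its inverse, it remains to show that $(a_n,b_n)$ satisfies an LDP if and only if \eqref{reg} holds, and that the rate function is then $\Theta$. As the state space is compact, small-ball estimates suffice.

\vskip 0.2cm

\noindent{\bf The upper bound.}~~Let $t_+$ and $t_-$ be the maxima of $\xi^2\wedge n$ over the positive and the negative steps in $\cB_n$, an empty maximum being $1$. Put
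\[
\Lambda=\prod_{(s,\xi)\in\cB_n}\frac{\xi^2\wedge n}s .
\]
Outside the intervals $[\log s,\log\xi^2)$ attached to the positive big steps, we have $\Xi(t)\le\sum_{\xi^2\le e^t}|\xi|e^{-t/2}$. The right side has integral $2|\cB|$. So these intervals cover $A_+$ up to a set of measure $2|\cB|$. The same holds for $A_-$ and the negative steps. Consequently, up to additive errors at most $4|\cB|$,
\begin{equation}\label{cover}
\log t_+\ge a_nT,\quad\log t_-\ge b_nT,\quad\log(t_+\vee t_-)\ge(a_n+b_n)T,\quad\log\Lambda\ge(a_n+b_n)T .
\end{equation}

Assume \eqref{reg}. Choose $\lambda_i'\in[0,\lambda_i)$, or $\lambda_i'=0$ if $\lambda_i=0$. Let $\Theta'$ be $\Theta$ with $\lambda_i'$ in place of $\lambda_i$. By \eqref{cover},
\[
e^{T\Theta'(a_n,b_n)}\le C^{|\cB|}\,\Lambda\,t_+^{\lambda_1'/2}\,t_-^{\lambda_2'/2},
\]
where $C$ now depends on the $\lambda_i'$. Apply Lemma 3.1 with $f_0=C(\xi^2\wedge n)/s$, singling out the largest positive and the largest negative step when they exist. Each of these contributes a factor $O(\log n)$, because $\E(X^+)^{2+\lambda_1'}$ and $\E(X^-)^{2+\lambda_2'}$ are finite. The steps after time $n$ contribute a bounded factor. Thus $\E e^{T\Theta'(a_n,b_n)}\le n^{o(1)}$. Since $\Theta'$ is continuous, Markov's inequality gives the small-ball upper bound with rate $\Theta'$. Finally, $\Theta'\uparrow\Theta$ as $\lambda_i'\uparrow\lambda_i$.

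\vskip 0.2cm

\noindent{\bf The lower bound.}~~Assume \eqref{reg} and $\Theta(a,b)<\infty$. If $a=b=0$, use $\Prob(\cB=\emptyset)\ge3/4$. If $a>0=b$, let $\cB$ consist of one step $(1,\xi)$, with $\xi>0$ and $n^a<\xi^2\le n^{a+\epsilon}$. By \eqref{few}, this has probability $n^{-(1+\lambda_1/2)a+o(1)}$, and then $|a_n-a|\le\epsilon$ and $b_n=0$. The case $a=0<b$ is symmetric.

If $a,b>0$, take $\epsilon<b$. Let $\cB$ consist of a step $(1,\xi)$ as above and a step $(s,\xi')$ with
\[
n^a\le s\le2n^a,\qquad\xi'<0,\qquad n^{a+b}<\xi'^2\le n^{a+b+\epsilon}.
\]
Then $(a_n,b_n)$ is within $\epsilon+o(1)$ of $(a,b)$. The probability of this event is
\[
n^{-(1+\lambda_1/2)a+a-(1+\lambda_2/2)(a+b)+o(1)}=n^{-(1+\lambda_1/2)a-(1+\lambda_2/2)b-\lambda_2a/2+o(1)}.
\]
Making the negative step first replaces $\lambda_2a$ by $\lambda_1b$. The better of the two orders gives $\Theta(a,b)$.

\vskip 0.2cm

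\noindent{\bf Necessity of \eqref{reg}.}~~For any law of $X$, we have $\Prob(a_n=1)\ge\frac34\Prob(X>2\sqrt n)$. Since the tail is monotone,
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{\log\Prob(a_n>1-\epsilon)}T\ge-1-\frac{\overline\lambda_1}2 .
\]
On the other hand, for $\epsilon<1/2$, \eqref{cover} and Lemma 3.1 give
\[
\Prob\big(a_n>1-\epsilon,\ 4|\cB|\le\epsilon T\big)\le n^{-1+2\epsilon}\,\E\big[\Lambda;\,t_+\ge n^{1-2\epsilon}\big]\le n^{2\epsilon+o(1)}\,\Prob\big(X\ge n^{1/2-\epsilon}\big).
\]
As $|\cB|$ is negligible, it follows that
\[
\lim_{\epsilon\to0}\liminf_{n\to\infty}\frac{\log\Prob(a_n>1-\epsilon)}T\le-1-\frac{\underline\lambda_1}2 .
\]
If $(a_n,b_n)$ satisfies an LDP, both double limits equal minus the rate at $(1,0)$. Then $\underline\lambda_1\le\overline\lambda_1$, and the reverse inequality always holds. Replacing $X$ by $-X$ gives $\overline\lambda_2=\underline\lambda_2$. Theorem 2.3 is proved. ~$\Box$

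\end{document}
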